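# Universal Displays for Product Framing and Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer arranges products on pages and prices them. A consumer reads some number of pages, independently of her tastes, and buys at most one product that she has seen. We ask whether one display, built without any information about attention, can compete at every depth with the best assortment and prices for that depth. We study random utility models with a common price sensitivity. For every generalized extreme value model, we give a polynomial-time algorithm that earns at least $1-1/e$ of the optimal revenue at all depths simultaneously. Improving this factor is NP-hard, even when the depth is known. For the multinomial logit model we obtain $4/5$, and for arbitrary independent utilities with a deterministic outside option we obtain $1/12$. When utilities are arbitrarily correlated and positive valuations lie in $[1,H]$, the best guarantee of a randomized display is $\Theta(1/\log\log H)$.

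We also treat consumers who decide rationally when to stop. After a uniform discount, the first three guarantees persist up to the discount factor and an additive search-cost term.

## 1. Introduction

In this paper, we show that a retailer who controls both the order and the prices of products often does not need to know how far consumers will read.

Gallego, Li, Truong and Wang (2020) introduced the joint framing and pricing problem. Under the multinomial logit (MNL) model, they obtained $6/\pi^2\approx0.608$ of the revenue of a retailer who knows each consumer's number of pages in advance. Their algorithm takes the distribution of this number as input, and their analysis requires it to be new better than used in expectation (NBUE). They proposed endogenous page views, and correlation between page views and choice, as directions for further work.

These requirements matter. A mixture of two geometric distributions with different means is not NBUE, so a population of casual and persistent shoppers already falls outside the analysis. A distribution estimated under one display may also change when the display changes. It is therefore natural to look for a display that is good for every attention span at once.

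The difficulty is that prices interact across depths. A short list calls for low prices, and a long list supports high ones. Yet the cheap products at the top remain available to the consumer who reads to the end.

### 1.1. Model Overview

A display is an ordered list of products with prices. A consumer of depth $k$ considers the first $k$ slots and chooses by maximizing utility net of price. Let $U(k)$ be the largest expected revenue from at most $k$ products, when both the products and their prices are tailored to $k$. We call a display *$\alpha$-universal* if it earns at least $\alpha U(k)$ at every depth $k$. Such a display is an $\alpha$-approximation for every page size and every distribution of page views.

### 1.2. Results and Implications for Retailers

All of our results assume a common price sensitivity.

- **Generalized extreme value (GEV) models.** We compute a $(1-1/e)$-universal display in polynomial time (Theorem 2). This class includes the nested, paired combinatorial and cross-nested logit models. Unless P = NP, no polynomial-time algorithm has a better ratio on this class, even if it is told the depth (Theorem 1). For the MNL model, closed-form prices give $4/5$ (Theorem 3).
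- **Independent utilities.** With a deterministic outside option and any distributions of finite mean, an index rule is $1/12$-universal (Theorem 4). It also competes with a retailer who adapts products and prices as the consumer reads. With an independent random outside option, a randomized display attains a smaller constant (Proposition 3).
- **Arbitrary correlation.** When positive valuations lie in $[1,H]$, the best universal ratio of a randomized display is $\Theta(1/\log\log H)$ (Theorems 5 and 6). The algorithm uses an oracle for the problem with a known depth.
- **Endogenous search.** Discounted versions of the displays in Theorems 2–4 retain their guarantees when the consumer stops optimally, up to the discount factor and a search-cost term (Theorem 7). The retailer need not know her costs or her information.

For GEV models, the prescription is simple. Rank products by the attraction they add to the list, and let each markup grow with the expected consumer surplus accumulated up to that position. Neither step uses page-view data.

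## 2. Literature Review

### 2.1. Relation to Assortment Optimization

Most guarantees for framing take prices as fixed. Given an oracle for capacitated assortments, Davis, Topaloglu and Williamson (2015) obtain $1/2$ for uniformly distributed depth, and Gallego et al. (2020) obtain $6/\pi^2$ for NBUE depth. El Housni and Udwani (2023) allow any browsing distribution over $m$ locations and obtain $\Omega(1/\log m)$. Aouad and Segev (2021) give an approximation scheme under the MNL model. Asadpour, Niazadeh, Saberi and Shameli (2023) obtain $1-1/e$ when all prices are equal.

Requiring every prefix to be good is the subject of incremental maximization (Bernstein, Disser, Groß and Himburg 2022, Bienkowski et al. 2026). That literature works mainly with monotone objectives, whereas adding a cheap product can lower revenue. We use its idea of geometrically growing stages in Section 6.

Two papers on endogenous browsing are close to Section 7. Derakhshan, Golrezaei, Manshadi and Mirrokni (2022) rank products under a two-stage search model. Gravin and Tang (2018) approximate the optimal priced pages for a buyer with identically distributed independent values, a given search cost and a specific stopping rule. Both tailor the display to the search model.

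### 2.2. Relation to Assortment Pricing

For a fixed assortment under a GEV model with a common price sensitivity, Zhang, Rusmevichientong and Topaloglu (2018) show that a constant markup is optimal. Dam, Ta and Mai (2022) exploit submodularity of GEV models in facility location. Le and Mai (2023) and Pham and Mai (2026) jointly select and price one constrained assortment under cross-nested and generalized nested logit models.

For independent values, Chawla, Hartline and Kleinberg (2007) and Chawla, Hartline, Malec and Sivan (2010) give constant-factor prices for a buyer who sees all products. We borrow the threshold upper bound from prophet inequalities (Samuel-Cahn 1984), which the latter paper applies to pricing. The discounting argument in Section 7 adapts one that is usually credited to Nisan (see Chawla et al. 2007). Our lower-bound instance uses geometrically spaced consumer types, as in envy-free pricing (Guruswami et al. 2005).

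To our knowledge, earlier work gives no single ranking and price vector with a constant guarantee for all attention distributions, even under the MNL model.

## 3. Joint Framing and Pricing Problem

Write $[n]=\{1,\dots,n\}$. The consumer has random utilities $u_1,\dots,u_n$ for the products and $u_0$ for the outside option, all with finite means. At price $r_i\ge0$, product $i$ gives net utility $u_i-r_i$, and we set $r_0=0$. A common price sensitivity is absorbed in the unit of money. Unit costs can be absorbed in the $u_i$, in which case $r_i$ is a markup. Ties are resolved in favor of the higher price, and then by a fixed order.

A *display* has $n$ slots. Each slot is blank or holds a product with its price, and no product appears twice. Only Section 6 uses blank slots. Let $Y_k$ be the price paid by a consumer who considers the first $k$ slots. Define

$$R_k=\mathbf E[Y_k],\qquad B_k=\mathbf E\Big[\min_{k\le j\le n}Y_j\Big].$$

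We call $B_k\le R_k$ the *persistent revenue*. It is the revenue that survives any further reading, and it is needed in Section 7. If prices are nondecreasing along the list, then $Y_k$ is nondecreasing in $k$, so $B_k=R_k$.

### 3.1. Upper Bound and Universal Displays

Let $U(k)$ be the optimal expected revenue over all sets of at most $k$ products and all prices.

**Definition 1.** A display is *$\alpha$-universal* if $R_k\ge\alpha U(k)$ for all $k\in[n]$. For a randomized display, $R_k$ is averaged over the randomization.

Suppose that pages have $p$ slots and the consumer reads $X$ pages, with $X$ independent of the utilities. Depths above $n$ are treated as $n$. Since $R_k\le U(k)$ for every display, the optimal revenue satisfies $V^{\mathsf{OPT}}\le\mathbf E[U(pX)]$, as observed by Gallego et al. (2020). An $\alpha$-universal display therefore earns

$$\mathbf E[R_{pX}]\ \ge\ \alpha\,\mathbf E[U(pX)]\ \ge\ \alpha V^{\mathsf{OPT}}.$$

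Conversely, a display that is an $\alpha$-approximation for all $p$ and $X$ is $\alpha$-universal, because $X$ may be deterministic.

## 4. Approximation Algorithms for GEV Models

### 4.1. Assumptions for Analysis of Algorithms

**Assumption A.** *The utilities satisfy*

$$\mathbf P[u_i\le z_i,\ i=0,\dots,n]=\exp\big(-e^{-z_0}-G(e^{-z_1},\dots,e^{-z_n})\big),$$

*where $G:\mathbb R^n_+\to\mathbb R_+$ is continuous and homogeneous of degree one. Its restriction to any set of coordinates is differentiable at positive vectors, and it can be evaluated in polynomial time.*

We use two standard facts. First, offer a set $S$, and put $v_i=e^{-r_i}$ for $i\in S$ and $v_i=0$ otherwise. Then $i\in S$ is chosen with probability

$$P(i,S)=\frac{v_i\,\partial_iG(v)}{1+G(v)},$$

and the expected consumer surplus is $\ln(1+G(v))$ (McFadden 1978).

Second, $G(v)=\int\max_i(w_iv_i)\,\mu(dw)$ for a finite measure $\mu$ on the unit simplex (de Haan and Resnick 1977). Hence $G$ is nondecreasing and convex, and the *attraction* $A(S)=G(\mathbf 1_S)$ is monotone and submodular.

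**Lemma 1** (Zhang et al. 2018). *Under Assumption A, the optimal revenue from a fixed set $S$ is the root $R^*(S)\ge0$ of $xe^{1+x}=A(S)$.*

### 4.2. Hardness of the Problem

Let $\gamma=1-1/e$.

**Theorem 1.** *For every constant $\alpha>\gamma$, it is NP-hard to approximate joint framing and pricing within $\alpha$ under Assumption A. This holds for the cross-nested logit model with a single page that everyone reads.*

### 4.3. SURPLUS Algorithm

Define

$$\rho(s)=s+0.08s^2,\qquad h(s)=\rho(s)+\rho'(s)=1+1.16s+0.08s^2,\qquad \delta=\frac1{10n}.$$

**SURPLUS Algorithm:**

1. Starting from an empty list, repeatedly append the unlisted product that increases $A$ the most. Number the products in this order.
2. For $j=1,\dots,n$, choose $r_j\ge r_{j-1}$ such that

$$h(s_j)\le r_j\le h(s_j)+\delta,\quad\text{where } s_j=\ln\big(1+G(e^{-r_1},\dots,e^{-r_j},0,\dots,0)\big).\tag{1}$$

Here $s_j$ is the expected surplus of a consumer of depth $j$, and $s_0=0$. Since $s_j$ depends on $r_j$, condition (1) is a one-dimensional fixed-point condition.

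**Lemma 2.** *Prices satisfying Step 2 exist and can be found by bisection in polynomial time.*

### 4.4. Constant Approximation Ratio

The analysis bounds both the algorithm's revenue and the benchmark in terms of the single number $s_k$. The first bound holds regardless of how consumers substitute among products.

**Proposition 1.** *Under Assumption A, SURPLUS earns $R_k\ge\rho(s_k)$ for all $k\in[n]$.*

For the benchmark, note that none of the first $k$ prices exceeds $h(s_k)+\delta$. The attraction of these products is thus at most $(e^{s_k}-1)e^{h(s_k)+\delta}$. Greedy ranking already loses a factor $\gamma$ in attraction, so the prices must cause no further loss in the ratio. This is possible because optimal revenue is a strictly concave function of attraction. The next lemma shows that the resulting slack suffices at every scale.

**Lemma 3.** *For all $s\ge0$, we have $(e^s-1)e^{h(s)}\le\rho(s)\,e^{1+\rho(s)/\gamma}$.*

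**Theorem 2.** *Under Assumption A, SURPLUS runs in polynomial time and satisfies*

$$B_k=R_k\ge(1-1/e)\,U(k)\qquad\text{for all }k\in[n].$$

Thus, unless P = NP, the best polynomial-time ratio for GEV models is the same whether the retailer knows each consumer's depth, only its distribution, or nothing about it.

### 4.5. Improvement for the MNL Model

The MNL model is the case $G(v)=\sum_iw_iv_i$ with $w_i>0$.

**LOGIT Algorithm:**

1. List the products so that $w_1\ge\dots\ge w_n$.
2. For $j=0,\dots,n$, let $s_j=\frac15\ln\big(1+\frac5e\sum_{i\le j}w_i\big)$. Price product $j$ at $r_j=\ln\big(w_j/(e^{s_j}-e^{s_{j-1}})\big)$.

**Theorem 3.** *Under the MNL model, LOGIT satisfies $B_k=R_k\ge\frac45U(k)$ for all $k\in[n]$.*

This display has descending qualities and ascending prices, the structure that Gallego et al. (2020) proved optimal for a known attention distribution.

## 5. Framing and Pricing with Independent Utilities

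In this section we drop all parametric structure. Distributions may be discrete, multimodal or heavy-tailed, so a constant markup need not be close to optimal.

**Assumption B.** *We have $u_0=0$, and $u_1,\dots,u_n$ are independent.*

For $t\ge0$, let

$$\pi_i(t)=\max_{a\ge t}\,(a-t)\,\mathbf P[u_i\ge a]$$

be the monopoly profit of product $i$ at opportunity cost $t$. The maximum exists because $u_i$ has a finite mean, and $\pi_i$ is nonincreasing.

### 5.1. HALF Algorithm

**HALF Algorithm:** Set $t_0=0$. For $j=1,\dots,n$:

1. Append the unlisted product $i$ with the largest $\pi_i(t_{j-1})$, and call it product $j$. Let $a_j$ attain $\pi_j(t_{j-1})$.
2. Set $r_j=a_j/2$ and $t_j=t_{j-1}+\pi_j(t_{j-1})$.

The algorithm solves $O(n^2)$ single-product pricing problems. Note that $t_{j-1}\le t_j\le a_j$.

We compare HALF with a class that is larger than the class of displays. A *selling process* shows products one at a time, each at most once, and fixes each price when the product is shown. Whether to continue, what to show and what to charge may depend on the utilities of the products already shown and on independent randomness. At the end, the consumer buys at most one shown product, and only if its utility is at least its price.

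Let $\hat t$ be the linear interpolation of $j\mapsto t_j$.

**Lemma 4.** *Under Assumption B, a selling process that shows a random number $N$ of products has expected revenue at most $2\hat t(\mathbf E[N])$. In particular, $U(k)\le2t_k$.*

The main step is to control substitution. A consumer with $u_i\ge a_i$ gains at least $a_i/2$ from product $i$. An early product can take this sale only if its own utility is that high. If this happened often, the thresholds $t_j$ would have risen early, and the prices with them.

**Proposition 2.** *Under Assumption B, HALF satisfies $B_k\ge t_k/6$ for all $k\in[n]$.*

**Theorem 4.** *Under Assumption B, HALF satisfies $R_k\ge B_k\ge U(k)/12$ for all $k\in[n]$. The bound remains valid with $U(k)$ replaced by the revenue of any selling process that shows at most $k$ products on average.*

## 6. Framing and Pricing with Arbitrarily Correlated Utilities

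We now allow any joint distribution of $(u_0,\dots,u_n)$. Let $U_d(k)$ be the optimal revenue from at most $k$ products whose prices can be covered by $d$ intervals of the form $[b,2b]$ with $b>0$. The intervals may depend on $k$. This benchmark includes every assortment with at most $d$ distinct positive prices.

The optimum is attained, because payments are upper semicontinuous in prices and dominated by an integrable variable. Products whose prices tend to zero or infinity can be dropped. We assume an oracle that returns an optimal priced assortment, and we ignore the trivial case $U_d(1)=0$.

### 6.1. STAGE Algorithm

Let $D=\lceil\log_2d\rceil+5$. For $\ell\ge0$, let $k_\ell$ be the least $k\in[n]$ with $U_d(k)\ge2^\ell U_d(1)$, or $\infty$ if there is none.

**STAGE Algorithm:**

1. Draw a residue modulo $D$ uniformly at random. Call $\ell$ *active* if it has this residue and $k_\ell<\infty$.
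2. For each active $\ell$, take an optimal priced assortment for $U_d(k_\ell)$. Let $S_\ell$ consist of its $\lceil k_\ell/2\rceil$ largest contributors to revenue, or all its products if it has fewer.
3. In increasing order of active $\ell$, place the products of $S_\ell$ that are not yet displayed in the slots of $(k_\ell/2,k_\ell]$, at half their prices in that assortment. Leave all other slots blank.

**Theorem 5.** *For any joint distribution of utilities, STAGE earns in expectation*

$$R_k\ge\frac{U_d(k)}{16(\lceil\log_2d\rceil+5)}\qquad\text{for all }k\in[n].$$

*If $u_i-u_0\in(-\infty,0]\cup[1,H]$ almost surely for all $i\in[n]$, where $H\ge4$, then $U_d=U$ for $d=\lceil\log_2H\rceil$. In this case STAGE is $\Omega(1/\log\log H)$-universal.*

### 6.2. Tightness of the Ratio

Without a restriction on correlation, this loss cannot be avoided, even with unlimited computation.

**Theorem 6.** *For every integer $L\ge1$, there is an instance with $u_0=0$, utilities in $\{0\}\cup[1,H]$ and $\log_2\log_2H\le2L+1$, in which no randomized display is $\alpha$-universal for any $\alpha>7/L$.*

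Correlation in valuations that comes only from a random outside option costs at most a constant. This covers, for example, the independent probit model.

**Proposition 3.** *If $u_0,u_1,\dots,u_n$ are independent, then there is a randomized $1/324$-universal display.*

## 7. Framing and Pricing with Endogenous Search

We now let the consumer choose her depth. Reading $j$ slots costs $C(j)\in[0,\infty]$, where $C$ is nondecreasing and $C(0)=0$. The function $C$ may be random and correlated with her utilities. Per-page costs and hard limits on attention are special cases.

She knows the display and $C$ at the outset. Her information is a filtration $(\mathcal F_j)$, where $\mathcal F_j$ reveals at least $u_0$ and the utilities of the products in the first $j$ slots. It may reveal anything else. She chooses a stopping time $\tau$ to maximize her expected best net utility among the first $\tau$ slots and the outside option, minus $\mathbf E[C(\tau)]$. Her depth thus depends on the display and is correlated with her choice.

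**Theorem 7.** *Take a display with persistent revenues $B_k$, and multiply all its prices by $1-\epsilon$, where $0<\epsilon<1$. Let $K$ be any $\mathcal F_0$-measurable depth that is independent of the utilities. The expected revenue from a consumer who stops optimally is at least*

$$(1-\epsilon)\Big(\mathbf E[B_K]-\frac1\epsilon\,\mathbf E[C(K)]\Big).$$

The depth $K$ appears only in the analysis, so one display satisfies the bound for all $C$ and $K$.

**Corollary 1.** *(i) Under Assumption A, discounted SURPLUS earns at least $(1-\epsilon)\big(\gamma\,\mathbf E[U(K)]-\mathbf E[C(K)]/\epsilon\big)$ for every such $K$.*

*(ii) Under Assumption B, let $C$ be deterministic and convex, and take $\epsilon=1/2$. If some selling process shows $N$ products and has expected revenue $V$, then discounted HALF earns at least $V/24-\mathbf E[C(N)]$.*

Part (ii) includes the comparison with the best display tailored to $C$, for a consumer who learns each utility only by reading. The additive term is the search cost that this competing display imposes on her.

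A purely multiplicative guarantee is impossible for a fixed display. Take one product with $u_1=1$, $u_0=0$ and $C(1)=c<1$. Any price below $1-c$ sells, whereas a fixed price $r>0$ earns nothing once $c>1-r$.

## 8. Conclusion and Future Work

Under a common price sensitivity, one display serves every attention span within a constant factor for GEV models and for independent utilities. For GEV models, it attains the best ratio available in polynomial time unless P = NP. Under arbitrary correlation, the worst-case loss is doubly logarithmic in the range of valuations.

We do not claim that the constants $4/5$, $1/12$ and $1/324$ are optimal. Determining them is a natural next step. Other directions are location preferences within a page, product-specific price sensitivities, and multiplicative guarantees under endogenous search when the distribution of search costs is known.

## References

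Aouad, A., D. Segev. 2021. Display optimization for vertically differentiated locations under multinomial logit preferences. *Management Science* **67**(6).

Asadpour, A., R. Niazadeh, A. Saberi, A. Shameli. 2023. Sequential submodular maximization and applications to ranking an assortment of products. *Operations Research* **71**(4).

Bernstein, A., Y. Disser, M. Groß, S. Himburg. 2022. General bounds for incremental maximization. *Mathematical Programming* **191**.

Bienkowski, M., J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz. 2026. Incremental submodular maximization: Better than greedy. arXiv:2606.28558.

Chawla, S., J. Hartline, R. Kleinberg. 2007. Algorithmic pricing via virtual valuations. *Proc. ACM EC*.

Chawla, S., J. Hartline, D. Malec, B. Sivan. 2010. Multi-parameter mechanism design and sequential posted pricing. *Proc. STOC*.

Dam, T. T., T. A. Ta, T. Mai. 2022. Submodularity and local search approaches for maximum capture problems under generalized extreme value models. *European Journal of Operational Research* **300**(3).

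Davis, J. M., H. Topaloglu, D. P. Williamson. 2015. Assortment optimization over time. *Operations Research Letters* **43**(6).

de Haan, L., S. I. Resnick. 1977. Limit theory for multivariate sample extremes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **40**.

Derakhshan, M., N. Golrezaei, V. Manshadi, V. Mirrokni. 2022. Product ranking on online platforms. *Management Science* **68**(6).

El Housni, O., R. Udwani. 2023. When location shapes choice: Placement optimization of substitutable products. arXiv:2310.08568.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* **45**(4).

Gallego, G., A. Li, V.-A. Truong, X. Wang. 2020. Approximation algorithms for product framing and pricing. *Operations Research* **68**(1).

Gravin, N., Z. G. Tang. 2018. Monopoly pricing with buyer search. arXiv:1802.02751.

Guruswami, V., J. Hartline, A. Karlin, D. Kempe, C. Kenyon, F. McSherry. 2005. On profit-maximizing envy-free pricing. *Proc. SODA*.

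Le, C., T. Mai. 2023. Constrained assortment optimization under the cross-nested logit model. arXiv:2304.08790.

McFadden, D. 1978. Modelling the choice of residential location. *Spatial Interaction Theory and Planning Models*. North-Holland.

Nemhauser, G. L., L. A. Wolsey, M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* **14**.

Pham, H. G., T. Mai. 2026. Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220.

Samuel-Cahn, E. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* **12**(4).

Zhang, H., P. Rusmevichientong, H. Topaloglu. 2018. Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. *Operations Research* **66**(6).

## Appendix A: Collection of Proofs

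### A.1. Proofs in Section 4

Let $v$ have support $S$, and let $v'\ge0$ vanish outside $S$. Euler's identity and the convexity of $G$ give

$$\sum_{i\in S}v'_i\,\partial_iG(v)\le G(v'),\qquad\text{with equality if }v'=v.\tag{2}$$

**Proof of Lemma 1.** We include a proof for completeness. Let $R$ be the revenue from $S$ at arbitrary prices. Using (2) twice, together with $(r-R)e^{-r}\le e^{-1-R}$, we obtain

$$R=\sum_{i\in S}(r_i-R)e^{-r_i}\partial_iG(v)\le e^{-1-R}\sum_{i\in S}\partial_iG(v)\le e^{-1-R}A(S).$$

Hence $R\le R^*(S)$. At the common price $1+R^*(S)$ we have $G(v)=R^*(S)$, so the revenue equals $R^*(S)$. □

**Proof of Theorem 1.** In maximum coverage, we are given $n\ge2$ nonempty subsets $E_1,\dots,E_n$ of a finite set $E$ and an integer $p$. The goal is to maximize $\mathrm{cov}(S)=|\bigcup_{i\in S}E_i|$ over $|S|\le p$. Approximating this problem within any constant above $\gamma$ is NP-hard (Feige 1998).

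Fix a rational $\epsilon\in(0,1)$ with $\alpha e^{-2\epsilon}>\gamma$. Let $\theta=\lceil(\ln n)/\epsilon\rceil$ and $\eta=\epsilon/|E|$. Take one page of $p$ slots and the cross-nested logit model

$$G(v)=\eta\sum_{x\in E}\Big(\sum_{i:\,x\in E_i}v_i^\theta\Big)^{1/\theta}.$$

Then $\eta\,\mathrm{cov}(S)\le A(S)\le e^\epsilon\eta\,\mathrm{cov}(S)$. Lemma 1 gives $R^*(S)\le A(S)/e\le\epsilon$, and therefore

$$e^{-1-\epsilon}\eta\,\mathrm{cov}(S)\le R^*(S)\le e^{-1+\epsilon}\eta\,\mathrm{cov}(S).$$

The products of an $\alpha$-approximate display thus give an $\alpha e^{-2\epsilon}$-approximate solution to maximum coverage. □

**Proof of Lemma 2.** Suppose that $r_1,\dots,r_{j-1}$ have been chosen. Let $\sigma(r)$ be the value of $s_j$ when $r_j=r\ge0$. By monotonicity and homogeneity of $G$, the function $\sigma$ is nonincreasing and 1-Lipschitz. Its values lie between $s_{j-1}$ and $\bar s=\ln(1+A([n]))$.

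Thus $F(r)=r-h(\sigma(r))$ is increasing, with Lipschitz constant $1+h'(\bar s)$. Also, $F(r_{j-1})\le r_{j-1}-h(s_{j-1})\le\delta$. If $F(r_{j-1})\ge0$, take $r_j=r_{j-1}$. Otherwise, since $F(h(\bar s))\ge0$, bisection finds $r_j>r_{j-1}$ with $F(r_j)\in[0,\delta]$ in $O(\log(n(2+\bar s)))$ steps. □

**Proof of Proposition 1.** Fix $k$ and let $v=(e^{-r_1},\dots,e^{-r_k},0,\dots,0)$. For $j\le k$, put

$$g_j=e^{s_j}-1,\qquad M_j=\sum_{i\le j}v_i\,\partial_iG(v).$$

Apply (2) with $v'$ equal to $v$ on the first $j$ coordinates and zero elsewhere. This gives $M_j\le g_j$ and $M_k=g_k$. Since prices are nondecreasing, summation by parts yields

$$e^{s_k}R_k=r_kM_k-\sum_{j=1}^{k-1}(r_{j+1}-r_j)M_j\ \ge\ r_kg_k-\sum_{j=1}^{k-1}(r_{j+1}-r_j)g_j=\sum_{j=1}^kr_j\big(e^{s_j}-e^{s_{j-1}}\big).$$

Now $s_j\ge s_{j-1}$, $r_j\ge h(s_j)$, and $h=\rho+\rho'$ is increasing. The last sum is therefore at least

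$$\int_0^{s_k}h(s)e^s\,ds=\rho(s_k)e^{s_k}.\qquad\square$$

**Proof of Lemma 3.** Both sides vanish at $s=0$, so let $s>0$. Put $c=0.08$ and $\kappa=1/\gamma-1=1/(e-1)>0.58$. After dividing by $s$ and taking logarithms, the claim becomes

$$\ln\frac{e^s-1}{s}+2cs\le\ln(1+cs)+\kappa(s+cs^2).$$

We have $(e^s-1)/s=e^{s/2}\sinh(s/2)/(s/2)$, and comparing power series shows that $\sinh(x)/x\le e^{x^2/6}$. So the left side is at most $0.66s+s^2/24$. Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, the right side is at least

$$(c+\kappa)s+(\kappa c-c^2/2)s^2\ge0.66s+0.0432s^2.$$

Finally, $0.0432>1/24$. □

**Proof of Theorem 2.** Step 1 takes $O(n^2)$ evaluations of $G$, and Lemma 2 covers Step 2. Prices are nondecreasing, so $B_k=R_k$.

Let $A_k^*=\max_{|S|\le k}A(S)$. For a monotone submodular function vanishing on the empty set, the greedy order satisfies $A([k])\ge(1-(1-1/k)^k)A_k^*$ (Nemhauser, Wolsey and Fisher 1978). Since $(1-1/k)^k\le e^{-1-1/(2k)}\le e^{-1}(1-\frac3{8k})$, we have

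$$1-(1-1/k)^k\ge\gamma\Big(1+\frac1{5k}\Big)\ge\gamma e^\delta.$$

Write $s=s_k$. The first $k$ prices are at most $h(s)+\delta$, so $e^s-1\ge e^{-h(s)-\delta}A([k])$. Lemmas 1 and 3 now give

$$U(k)e^{1+U(k)}=A_k^*\le\frac{A([k])}{\gamma e^\delta}\le\frac{(e^s-1)e^{h(s)}}\gamma\le\frac{\rho(s)}\gamma\,e^{1+\rho(s)/\gamma}.$$

Because $xe^{1+x}$ is increasing on $x\ge0$, we get $\gamma U(k)\le\rho(s)$. Proposition 1 completes the proof. □

**Proof of Theorem 3.** By construction,

$$w_j=\int_{s_{j-1}}^{s_j}e^{1+4s}e^s\,ds,\qquad w_je^{-r_j}=\int_{s_{j-1}}^{s_j}e^s\,ds.$$

Thus $e^{r_j}$ is an average of $e^{1+4s}$ over $[s_{j-1},s_j]$ with weights proportional to $e^s$. It follows that prices increase along the list, so $B_k=R_k$. By Jensen's inequality, $r_j$ is at least the corresponding average of $1+4s$. Hence

$$R_k\ge e^{-s_k}\int_0^{s_k}(1+4s)e^s\,ds=\tfrac45f(s_k),\qquad f(s)=5s-\tfrac{15}4(1-e^{-s}).$$

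The first $k$ products maximize $A$ among sets of size $k$, so Lemma 1 gives $U(k)e^{U(k)}=(e^{5s_k}-1)/5$. It suffices to prove $f(s)e^{f(s)}\ge(e^{5s}-1)/5$ for $s\ge0$.

Both sides vanish at zero. With $q=1-e^{-s}\in[0,1)$, the required inequality between their derivatives is

$$\tfrac54(1+3q)\Big(1+\tfrac54q+5\sum_{l\ge2}\frac{q^l}{l}\Big)\ge e^{15q/4}.\tag{3}$$

Both sides are power series in $q$ with nonnegative coefficients. The partial sums of their coefficients satisfy the following bounds.

| Up to degree | 0 | 1 | 2 | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|---|---|---|
| Left side, at least | 1 | 6 | 14 | 25 | 33 | 39 | 44 |
| Right side, at most | 1 | 5 | 12 | 21 | 29 | 35 | 43 |

The last entry uses $e^{15/4}<43$. The difference of the two sides, divided by $1-q$, therefore has nonnegative coefficients. This proves (3). □

### A.2. Proofs in Section 5

Write $\Delta_j=t_j-t_{j-1}=\pi_j(t_{j-1})$.

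**Proof of Lemma 4.** Let $\mathbf E[N]=k+\phi$, with $k$ an integer and $0\le\phi<1$. Let $x_i$ be the probability that product $i$ is shown, so that $\sum_ix_i=k+\phi$. The payment is at most

$$t_k+\sum_i\mathbf 1\{i\text{ is shown}\}\,(r_i-t_k)^+\,\mathbf 1\{u_i\ge r_i\},$$

where $r_i$ denotes the price set by the process. Whether $i$ is shown, and at what price, is independent of $u_i$. The expected revenue is thus at most $t_k+\sum_ix_i\pi_i(t_k)$.

Fix $j\le\min(k+1,n)$. Among the $j$ products with the largest values of $\pi_i(t_k)$, some product $i$ is still unlisted when step $j$ of HALF begins. For that product, $\pi_i(t_k)\le\pi_i(t_{j-1})\le\Delta_j$. Hence the $j$-th largest value is at most $\Delta_j$. Since $0\le x_i\le1$,

$$\sum_ix_i\pi_i(t_k)\le\Delta_1+\dots+\Delta_k+\phi\Delta_{k+1}=\hat t(k+\phi),$$

where the last summand is absent if $\phi=0$. The lemma follows from $t_k\le\hat t(k+\phi)$. □

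**Proof of Proposition 2.** Let $W_k=\max_{i\le k}a_i\mathbf 1\{u_i\ge a_i\}$, with $W_0=0$, and let $q_j=\mathbf P[u_j\ge a_j]$. By independence and induction,

$$\mathbf E[W_j]\ge q_ja_j+(1-q_j)\mathbf E[W_{j-1}]\ge q_ja_j+(1-q_j)t_{j-1}=t_j.$$

When $W_k>0$, let $I$ be the first index attaining it. Condition on $I=i$, and write $a=a_i>0$. This event requires $u_i\ge a_i$, and $u_j<a_j$ for a fixed set of other indices $j$. Under the conditioning, the utilities $u_j$ with $j\ne i$ remain independent, and none is stochastically larger than before.

Call $j\in[n]\setminus\{i\}$ a *rival* if $u_j-a_j/2\ge a/2$. Product $i$ gives net utility at least $a/2>0$. At every depth of at least $k$, the consumer therefore buys either $i$ or a rival.

Fix $z\in[0,a)$ and an index $j$ with $t_j\le z$. Since $a_j\ge t_j$, product $j$ can be a rival only if $u_j\ge b_j$, where $b_j=(a+t_j)/2>t_j$. The definition of $\pi_j$ gives $(b_j-t_{j-1})\mathbf P[u_j\ge b_j]\le\Delta_j$. Consequently,

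$$\mathbf P[u_j<b_j]\ge\Big(1+\frac{2\Delta_j}{a-t_j}\Big)^{-1}\ge\Big(1+\frac{\Delta_j}{a-t_j}\Big)^{-2}=\Big(\frac{a-t_j}{a-t_{j-1}}\Big)^2.$$

The indices with $t_j\le z$ form a prefix of the list, so the product of these bounds telescopes to at least $(1-z/a)^2$. Omitting the factor for $j=i$ only increases it.

Thus, with conditional probability at least $(1-z/a)^2$, every rival has $a_j\ge t_j>z$. In that case, the payment exceeds $z/2$ at all depths of at least $k$. Integrating over $z$,

$$\mathbf E\Big[\min_{j\ge k}Y_j\ \Big|\ I=i\Big]\ge\frac12\int_0^a(1-z/a)^2\,dz=\frac a6.$$

Averaging over $I$ gives $B_k\ge\mathbf E[W_k]/6\ge t_k/6$. □

**Proof of Theorem 4.** Combine Proposition 2 with Lemma 4, noting that $\hat t$ is nondecreasing. □

### A.3. Proofs in Section 6

**Proof of Theorem 5.** Write $V=U_d$. Removing products cannot lower the purchase probabilities of those that remain. As in Davis et al. (2015), keeping the largest contributors shows that $V(k)/k$ is nonincreasing.

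In particular, $V(k)\le2V(k-1)$ for $k\ge2$. This implies $2^\ell V(1)\le V(k_\ell)<2^{\ell+1}V(1)$ whenever $k_\ell<\infty$. For $\ell'<\ell$, it follows that

$$\frac{k_{\ell'}}{k_\ell}\le\frac{V(k_{\ell'})}{V(k_\ell)}\le2^{1-(\ell-\ell')}.\tag{4}$$

So $k_{\ell+1}\le k_{\ell+D}/2$ whenever $k_{\ell+D}<\infty$, and the slots of different active levels are disjoint.

Fix $k$, and let $\ell$ satisfy $k_\ell\le k<k_{\ell+1}$. This level is active with probability $1/D$. Condition on that event. The consumer sees exactly $T\cup S_\ell$, where $T$ is the set placed by earlier levels.

Let $M=\max_{j\in T}u_j-u_0$, with $M=-\infty$ if $T$ is empty. If $T$ is nonempty, then $|T|\le k_{\ell-D}$. Offering $T$ at a common price $z$ and applying (4) shows that

$$z\,\mathbf P[M\ge z]\le2^{1-D}V(k_\ell)\qquad\text{for all }z>0.\tag{5}$$

Let $r$ denote the undiscounted prices of $S_\ell$, and let $Q$ be the payment when $S_\ell$ alone is offered at these prices. Then $\mathbf E[Q]\ge V(k_\ell)/2$.

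Suppose that $Q=r_i>0$ is paid for product $i$ and that $M<Q/2$. Since $u_i-u_0\ge Q>M$, product $i$ is not in $T$, so it is displayed at price $r_i/2$. At that price it is strictly preferred to the outside option and to every product in $T$. The consumer therefore buys some $j\in S_\ell\setminus T$ from the display. Adding the inequalities

$$u_j-r_j/2\ge u_i-r_i/2,\qquad u_i-r_i\ge u_j-r_j$$

gives $r_j\ge r_i$. Hence she pays at least $Q/2$.

It remains to bound the contribution of the event $M\ge Q/2$. For each of the $d$ price intervals $[b,2b]$, inequality (5) gives

$$\mathbf E\big[Q\,\mathbf 1\{Q\in[b,2b],\ M\ge Q/2\}\big]\le2b\,\mathbf P[M\ge b/2]\le2^{3-D}V(k_\ell)\le\frac{V(k_\ell)}{4d}.$$

The conditional revenue is thus at least $\frac12(\frac12-\frac14)V(k_\ell)\ge V(k)/16$. This proves the first claim.

For the second claim, take any priced assortment. Remove products priced above $H$, which never sell, and raise all prices below 1 to 1. A consumer who paid at least 1 pays no less. A consumer who paid a price in $(0,1)$ valued that product at least 1 above the outside option, so she now pays at least 1. Prices in $[1,H]$ are therefore sufficient, and $\lceil\log_2H\rceil$ intervals cover this range. □

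**Proof of Theorem 6.** For $g\in[L]$, create a group of $4^g$ products. Number all products consecutively, group by group, and let $g(i)$ be the group of product $i$.

For each product $i$ there is a consumer type of probability $2^{-g(i)-i}$. This type has utility $2^i$ for product $i$, utility $2^{i+1}$ for every product in an earlier group, and utility 0 for all other products. With the remaining probability, all utilities are 0. We may take $H=2^{n+1}$, and $n+1\le2^{2L+1}$.

Offering group $g$ at prices $r_i=2^i$ shows that $U(4^g)\ge2^g$. We claim that every deterministic display satisfies

$$\sum_{g=1}^L2^{-g}R_{4^g}\le7.\tag{6}$$

By averaging, (6) then holds for randomized displays, and $\alpha$-universality implies $\alpha L\le7$. To prove (6), we split the revenue at depth $4^g$ into two parts.

1. *Purchases from earlier groups.* The types in a group $g'$ who make such a purchase all pay the same price $r$, the lowest visible price in the groups before $g'$. They contribute at most $2^{-g'}\sum_{i:\,2^{i+1}\ge r}r2^{-i}\le4\cdot2^{-g'}$. This part of the revenue is at most 4 at every depth, so it contributes at most 4 to (6).

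2. *Purchases of a type's own product.* Call product $j$ *affordable* if $r_j\le2^j$. If no affordable product is visible, this part is zero. Otherwise, let $c_g$ be the earliest group with a visible affordable product $j$. A type $i$ in a later group gains at least $2^{i+1}-2^j>2^i$ from $j$, so she does not buy her own product. Types in earlier groups cannot buy theirs either. This part is therefore at most

$$2^{-c_g}\min(4^g,4^{c_g})=2^g\,2^{-|g-c_g|}.$$

Since $c_g$ is nonincreasing in $g$, the integers $g-c_g$ are distinct. The second part thus contributes at most $\sum_{l\in\mathbb Z}2^{-|l|}=3$ to (6). □

**Proof of Proposition 3.** Let $F_0$ be the distribution function of $u_0$, and define the score $\xi_i(a)=aF_0(u_i-a)$. Run HALF with

$$\pi_i(t)=\max_{a\ge0}\mathbf E[(\xi_i(a)-t)^+].$$

The maximum exists because the objective is upper semicontinuous and tends to zero as $a\to\infty$.

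Consider any priced assortment $S$. Given $u_1,\dots,u_n$, the expected payment is $\xi_i(r_i)$, where $i$ is the consumer's favorite product in $S$. The revenue is hence at most $t_k+\sum_{i\in S}\pi_i(t_k)$. The greedy argument in the proof of Lemma 4 gives $U(k)\le2t_k$.

Write $\xi_j=\xi_j(a_j)$. Independence, Jensen's inequality and induction give

$$\mathbf E\big[\max_{i\le j}\xi_i\big]\ge\mathbf E[\max(t_{j-1},\xi_j)]=t_j.$$

Condition on $i$ being the first maximizer of $\xi_1,\dots,\xi_k$, and on $u_i=x$. Each score is nondecreasing in its own utility, so the conditioning can only make the other product utilities stochastically smaller, and it keeps them independent. It does not affect $u_0$.

Let $q$ be the unconditional probability that $u_j\ge x-a_i/2$ for some $j\in[k]\setminus\{i\}$. Offering these products at the common price $a_i/2$ shows that

$$U_1(k)\ge\frac{a_i}2\,q\,F_0(x-a_i)=\frac{q\,\xi_i}2.$$

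With conditional probability at least $1-q$, there is no such $j$. Then $i$ is the favorite among the first $k$ products, and it is bought with probability at least $F_0(x-a_i)$. The conditional revenue is at least $(1-q)\xi_i/2\ge\xi_i/2-U_1(k)$. Therefore

$$R_k\ge t_k/2-U_1(k)\ge U(k)/4-U_1(k).$$

By Theorem 5 with $d=1$, STAGE earns $R'_k\ge U_1(k)/80$. Use HALF with probability $1/81$ and STAGE otherwise. The revenue is $(R_k+80R'_k)/81\ge U(k)/324$. □

### A.4. Proofs in Section 7

**Proof of Theorem 7.** We may assume $\mathbf E[C(K)]<\infty$. Let $Z_j$ be the best net utility at the discounted prices among the first $j$ slots and the outside option. Let $\tau$ be the consumer's optimal stopping time. Since she could stop at once, $\mathbf E[C(\tau)]<\infty$.

The time $\tau'=\max(\tau,K)$ is also a stopping time. Optimality of $\tau$ gives

$$\mathbf E[Z_{\tau'}-Z_\tau]\le\mathbf E[C(\tau')-C(\tau)]\le\mathbf E[C(K)].\tag{7}$$

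Let $r$ denote the undiscounted prices. Let $l$ be the option she actually chooses, and let $i$ be the option she would choose from the first $\tau'$ slots at prices $r$. Either may be the outside option. Option $l$ is available at depth $\tau'$, so $u_i-r_i\ge u_l-r_l$. Hence

$$Z_{\tau'}-Z_\tau\ge\big(u_i-(1-\epsilon)r_i\big)-\big(u_l-(1-\epsilon)r_l\big)\ge\epsilon(r_i-r_l).$$

Moreover, $r_i=Y_{\tau'}\ge\min_{j\ge K}Y_j$. Because $K$ is independent of the utilities, $\mathbf E[r_i]\ge\mathbf E[B_K]$. Together with (7), this gives $\mathbf E[r_l]\ge\mathbf E[B_K]-\mathbf E[C(K)]/\epsilon$. The consumer pays $(1-\epsilon)r_l$. □

**Proof of Corollary 1.** Part (i) follows from Theorems 2 and 7.

For part (ii), Proposition 2 and Theorem 7 show that the revenue is at least $t_k/12-C(k)$ for every $k\in[n]$, and this is trivial for $k=0$. Average the bounds for the integers adjacent to $\mathbf E[N]$. The revenue is then at least

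$$\hat t(\mathbf E[N])/12-\hat C(\mathbf E[N]),$$

where $\hat C$ is the linear interpolation of $C$. Lemma 4 gives $\hat t(\mathbf E[N])\ge V/2$, and Jensen's inequality gives $\hat C(\mathbf E[N])\le\mathbf E[C(N)]$. □
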